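\documentclass[aps,prr,onecolumn]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Unif}{Unif}
\DeclareMathOperator{\Gram}{Gram}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Stabilizing Dense Gaussian Neuronal Networks Beyond the Spectral Edge\\ with Tuned Gains and One Fast Neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Random matrix theory expresses the spectral edge of a network Jacobian through the distributions of timescales and gains, and predicts instability once the mean squared effective gain $\kappa$ exceeds one [Chotibut, Evnin and Horinouchi, arXiv:2512.12767]. It takes these parameters to be independent of the weights, which training need not respect. For dense centered Gaussian weights, we prove that without independence the criterion can fail by an \emph{arbitrarily large factor}. Take any timescale distribution on a compact positive interval that has an atom. There are bounded gain distributions with arbitrarily large $\kappa$ such that, with high probability, the given weights admit positive gains and timescales with these limiting statistics for which \emph{every} eigenvalue is stable, by a margin independent of the network size $N$. No weight is changed. One neuron is exceptional: it is polynomially fast and has a much larger gain than the others, but its contribution to $\kappa$ vanishes. The proof solves an extensive number of real equations exactly, using a \emph{covering theorem} for transversal subspaces of Gaussian space. We also prove a lower bound. If the gains are bounded and independent of the weights, with $\kappa>1$, then timescales spanning a ratio below $c\log N$ cannot stabilize the network, even with one arbitrarily fast neuron.
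\end{abstract}

\maketitle

\section{Introduction}

The stability of a large interacting system is often decided by a few averages. In May's model of an ecosystem \cite{May} and in random neural networks \cite{SCS}, the relevant average is the variance of the couplings. Differences between the units enter in the same spirit: cell types \cite{RajanAbbott}, deterministic structure \cite{AFM} and species abundances \cite{Gibbs} deform the cloud of eigenvalues in ways that can be computed from their statistics.

This viewpoint has recently been applied to networks trained for working memory tasks, in which weights and timescales are learned together \cite{PNAS}. Consider $N$ neurons obeying
\begin{equation}\label{eq:dyn}
\tau_i\dot x_i=-x_i+\sum_{j}W_{ij}\,\sigma(x_j)+\text{input}_i,
\end{equation}
with the logistic activation function $\sigma$. At an equilibrium $x^*$ the Jacobian is
\begin{equation}\label{eq:J}
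J=\mathcal T^{-1}(-I+W\mathcal H),\qquad \mathcal T=\diag(\tau_j),\qquad \mathcal H=\diag(h_j),\qquad h_j=\sigma'(x_j^*).
\end{equation}
Chotibut, Evnin and Horinouchi \cite{CEH} modeled the inhibitory block of this matrix by drawing weights, timescales and gains independently. For large mean degree $k$, their supersymmetric calculation places the spectral edge on the curve
\begin{equation}\label{eq:edge}
\kappa\;\E_\tau\,|1+z\tau|^{-2}=1,\qquad \kappa=k\,\E[w^2]\,\E[h^2],
\end{equation}
where $w$ is a nonzero weight. They also bounded the rightmost point of this curve from below. Their bound is positive whenever $\kappa>1$.

In a trained network, however, the timescales and the operating point are functions of the weights. Could \eqref{eq:edge} be improved to a statement about all parameters with the given statistics, independent or not? A counting heuristic suggests that it could. A macroscopic change in the spectrum of a Gaussian matrix has probability $e^{-cN^2}$ \cite{BAZ}, while $2N$ parameters specified to polynomial precision offer only $e^{O(N\log N)}$ attempts.

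In this work, we show that no such improvement is possible, already for dense centered Gaussian weights. We construct stable Jacobians whose statistics give an arbitrarily large $\kappa$. The construction tunes the gains of a fixed fraction of the neurons within a fixed interval, and makes one neuron fast and almost self-sustaining. It escapes the counting heuristic by solving its equations exactly. We complement it with a lower bound: if only the timescales depend on the weights, and their range is bounded, then $\kappa>1$ still forces instability.

Stabilization by diagonal scaling has a long history. Fisher and Fuller \cite{FisherFuller,Ballantine} stabilize any matrix that has a nested sequence of principal minors of the correct signs. They use a hierarchy of $N$ separated scales, with no control of the resulting distribution. Friedland \cite{Friedland} showed that a \emph{complex} diagonal factor can give a generic matrix any spectrum. That algebraic argument gives no information on reality, positivity or size of the entries. Classical pole placement \cite{MayneMurdoch} needs a freely chosen row of weights. For random matrices, Duthie \cite{Duthie} searched numerically for stabilizing rates in finite systems, and Gibbs \emph{et al.}\ \cite{Gibbs} studied diagonal factors drawn independently of the interactions. Rigorous descriptions of the limiting spectrum for deterministic diagonal data are available in great generality \cite{HanSong}. We know of no earlier result in which real diagonal parameters with prescribed limiting statistics stabilize a typical random matrix beyond the predicted threshold.

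\paragraph*{Outline.}
Section~\ref{sec:setup} defines the tuned ensemble and states the results. Section~\ref{sec:cover} proves the covering theorem, which makes no reference to networks. Section~\ref{sec:jac} applies it to \eqref{eq:J}, works out two families of examples, and proves the lower bound. Section~\ref{sec:outlook} discusses what remains open. The appendices contain the estimates on determinants and pole placement.

\section{From independent parameters to a tuned ensemble}\label{sec:setup}

\subsection{Profiles and their predicted edge}

Throughout, all $N^2$ weights $W_{ij}$ are independent standard real Gaussians. This is the dense centered version of the ensemble, as in Appendix~C of \cite{CEH} with zero means. We call $g_j=\sqrt N h_j$ the \emph{effective gains}. Any $h_j\in(0,1/4]$ can be realized in \eqref{eq:dyn}: choose $x^*$ with $\sigma'(x_j^*)=h_j$ and apply the constant input $x^*-W\sigma(x^*)$. ``With high probability'' (w.h.p.) means with probability tending to one as $N\to\infty$. The constants $c,C>0$ do not depend on $N$ and may change between occurrences.

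A \emph{profile} is a probability law $P$ for the pair $(\tau,g)$ on $[1,\Theta]\times(0,g_+]$. We write $\langle\cdot\rangle$ for its averages and set $\kappa=\langle g^2\rangle$. When $\tau$ and $g$ are independent under $P$, the edge \eqref{eq:edge} reads $\langle g^2|1+z\tau|^{-2}\rangle=1$. For $\kappa>1$ this curve meets the positive real axis at a point
\begin{equation}\label{eq:xstar}
x_\star\ge(\sqrt\kappa-1)/\Theta .
\end{equation}

We need a population whose gains can vary. For $0<\theta<1$, call $P$ \emph{$\theta$-tunable} if
\begin{equation}\label{eq:tunable}
P=\theta\,\delta_{\tau_*}\!\otimes\Unif(\mathcal I)+(1-\theta)P_1
\end{equation}
for some timescale $\tau_*$, some profile $P_1$, and some closed interval $\mathcal I\subset(0,1/\theta]$ of length at least $\theta$. For example, a scaled Beta distribution of gains, the family fitted in \cite{CEH}, gives a tunable profile when paired with any timescale distribution having an atom. Any timescale distribution acquires an atom under an arbitrarily fine rounding.

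\subsection{What tuning can and cannot achieve}

We say that $P$ has a \emph{stable realization with margin $\eta>0$} if there are $C$ and $\eps_N\to0$ such that, w.h.p.\ over $W$, there exist timescales and gains with the following properties.
\begin{enumerate}
\item {\bf Stability.} Every eigenvalue of $J$ has real part at most $-\eta$.
\item {\bf Prescribed statistics.} All neurons but one have $(\tau_j,g_j)\in[1,\Theta]\times(0,g_+]$, and their empirical law is within $\eps_N$ of $P$ in the bounded Lipschitz distance.
\item {\bf One fast neuron.} The remaining neuron has $N^{-C}\le\tau\le1$ and $0<h\le(\log N)^{-1/2}$.
\end{enumerate}
In such a realization $\sum_jh_j^2\to\kappa$, with the fast neuron included in the sum. Thus both $\kappa$ and the limiting distribution of $(\tau,g)$ are those of $P$.

For $0<\Delta\le1/2$, define
\begin{equation}\label{eq:Sigma}
\Sigma_\Delta=\frac12\sup_{t\ge0}\left\{\left\langle\log\Big(1+\frac{t\,g^2}{(1-\Delta)^2}\Big)\right\rangle-t\right\}.
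\end{equation}
This will bound the exponential growth rate of the ratio between the characteristic polynomials of the coupled and uncoupled networks.

\begin{theorem}[Stabilization by gains]\label{thm:main}
For every $\theta\in(0,1)$ and $\Theta\ge1$ there is $c_0=c_0(\theta,\Theta)>0$ with the following property. Let $P$ be $\theta$-tunable, and suppose that $\Delta\in(0,1/2]$ and $\mu>0$ satisfy
\begin{equation}\label{eq:cond}
\Sigma_\Delta<\frac{\mu\Delta}{2\Theta},\qquad \mu\,(1+\kappa+\mu g_+^2)\le c_0 .
\end{equation}
Then $P$ has a stable realization with margin $\Delta/(2\Theta)$.
\end{theorem}

The first inequality says that $\mu N$ equations suffice for stability. The second says that the tunable gains can solve that many.

\begin{corollary}[Beyond the predicted edge]\label{cor:examples}
\textup{(a)} Let $P$ be $\theta$-tunable for some $\theta$, with $\kappa=1$. There is $\eps>0$ such that the profile obtained by multiplying all gains by any factor in $[1,1+\eps]$ has a stable realization.

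\textup{(b)} Let $p_\tau$ be a law on $[1,\Theta]$ with an atom. There is $C=C(p_\tau,\Theta)$ such that, for every $K\ge2$, some law $p_g$ on $[1/4,\,CK\log K]$ has $\kappa\ge K$ and makes $p_\tau\otimes p_g$ stably realizable with margin $1/(8\Theta)$.
\end{corollary}

By \eqref{eq:xstar}, the predicted edge in (b) can be placed arbitrarily far to the right while the actual spectrum stays to the left of $-1/(8\Theta)$. Timescales of moderate range cannot do this by themselves.

\begin{theorem}[Lower bound for timescales]\label{thm:lower}
Fix $\kappa>1$ and $g_+$. There is $c>0$ such that the following holds for any deterministic gains with $0<g_j\le g_+$ and $N^{-1}\sum_jg_j^2\ge\kappa$. With high probability, $J$ has an eigenvalue with positive real part for \emph{every} choice of positive timescales satisfying $\tau_j\le c\log N$ for all $j$ and $\tau_j\ge1$ for all but one $j$.
\end{theorem}

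\paragraph*{Analytic strategy.}
The fast neuron acts on the rest of the network as a strong rank-one feedback. If we could choose its row of incoming weights, pole placement would stabilize the network. That row is random and cannot be changed, so we move the set of stabilizing rows instead. We show that this set contains a large piece of an affine subspace of codimension about $\mu N$, and that the subspace turns as the gains vary. The main step is to prove that these subspaces cover almost all of Gaussian space, so that one of them contains the row we were given.

The idea that transversality makes a mixture of singular measures smooth comes from the projection theorems of geometric measure theory, in particular from Peres and Schlag \cite{PeresSchlag}. We need smoothness of order proportional to the dimension, which we then convert into almost complete coverage. For a different use of Gaussian integrals to produce real solutions of polynomial systems, see \cite{BarvinokRudelson}. Second moments of characteristic polynomials are used to control spectra in \cite{BCG,HanSong}.

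\section{Covering Gaussian space by transversal subspaces}\label{sec:cover}

\subsection{The covering theorem}

Let $\gamma_n$ be the standard Gaussian measure on $\R^n$, and let $\mathcal K$ be a compact metric space with a Borel probability measure $\nu$. To each $g\in\mathcal K$ attach a subspace $V_g$ of dimension $m\ge1$, with orthogonal projection $\Pi_g$, and a vector $w_g\in V_g$ with $|w_g|\le1$. Assume that $\Pi_g$ and $w_g$ are continuous in $g$. The sine of the smallest angle between two of the subspaces is
\[
\delta(g,g')=\min\{\dist(\xi,V_{g'}):\xi\in V_g,\ |\xi|=1\}.
\]

\begin{theorem}[Covering]\label{thm:cover}
Suppose that an integer $k$ and a number $\beta\in(0,1]$ satisfy
\begin{equation}\label{eq:energy}
\iint\delta(g,g')^{-5k}\,d\nu(g)\,d\nu(g')\le\beta^{-5k},\qquad m\le\beta^2k/200 .
\end{equation}
Then the set $\mathcal U=\{x:\Pi_gx=w_g\text{ for some }g\in\mathcal K\}$ has $\gamma_n(\mathcal U)\ge1-3e^{-m/2}$.
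\end{theorem}

Let $\omega_g$ be the Gaussian measure with mean $w_g$ and covariance $I-\Pi_g$. The mixture $\omega=\int\omega_g\,d\nu(g)$ is supported on $\mathcal U$. We first show that $\omega$ is very smooth, and then that such a measure cannot avoid a large set.

\subsection{Hermite expansion of the mixture}

Write $H_\alpha$ for the orthonormal Hermite polynomials, and $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\gamma_n)$. In any orthonormal coordinates on $V_g$, the degree-$d$ Hermite component of $\omega_g$ is
\[
\phi_{g,d}(x)=\sum_{\alpha\in\mathbb N^m,\ |\alpha|=d}H_\alpha(w_g)\,H_\alpha(\Pi_gx).
\]
Mehler's formula gives, for $0\le t<1$,
\begin{equation}\label{eq:mehler}
\sum_dt^d\|\phi_{g,d}\|^2=(1-t^2)^{-m/2}\,e^{t|w_g|^2/(1+t)}\le2(1-t)^{-m/2}.
\end{equation}

Fix $g,g'$ with $\delta=\delta(g,g')>0$. By the singular value decomposition, $V_g$ and $V_{g'}$ have orthonormal bases $(e_i)$ and $(e_i')$ with $e_i\cdot e_j'=0$ for $i\ne j$ and
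\[
0\le c_i:=e_i\cdot e_i'\le\sqrt{1-\delta^2}\le e^{-\delta^2/2}.
\]
In these coordinates, the scalar product of $H_\alpha(\Pi_gx)$ and $H_{\alpha'}(\Pi_{g'}x)$ is $\prod_ic_i^{\alpha_i}$ if $\alpha=\alpha'$, and zero otherwise. Hence
\[
|(\phi_{g,d},\phi_{g',d})|\le e^{-d\delta^2/2}\,\|\phi_{g,d}\|\,\|\phi_{g',d}\|.
\]
Since $\binom dk\le d^k/k!$, we have $\binom dk e^{-d\delta^2/8}\le(8/\delta^2)^k$. Apply the Cauchy--Schwarz inequality and \eqref{eq:mehler} with $t=e^{-\delta^2/4}\le1-\delta^2/8$ to get
\[
\sum_d\binom dk^2|(\phi_{g,d},\phi_{g',d})|\le2\,(8/\delta^2)^{2k+m/2}.
\]
Put $\phi_d=\int\phi_{g,d}\,d\nu(g)$ and integrate over $g$ and $g'$. As $4k+m\le5k$, Jensen's inequality and \eqref{eq:energy} yield
\begin{equation}\label{eq:sobolev}
\mathcal S^2:=\sum_d\binom dk^2\|\phi_d\|^2\le2\,(8/\beta^2)^{2k+m/2}.
\end{equation}

\subsection{From smoothness to covering}

The set $\mathcal U$ is closed, by compactness and continuity. Let $0\le\psi\le1$ be a continuous function with compact support disjoint from $\mathcal U$. It suffices to prove $\int\psi\,d\gamma_n\le3e^{-m/2}$. Take independent $X\sim\omega$ and $X'\sim\gamma_n$, and define
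\[
\Psi(\rho)=\E\,\psi\big(\rho X+\sqrt{1-\rho^2}\,X'\big),\qquad 0\le\rho<1.
\]
Conditionally on $g$, the argument of $\psi$ has the following density relative to $\gamma_n$:
\begin{equation}\label{eq:density}
(1-\rho^2)^{-m/2}\exp\left(\frac{|\Pi_gx|^2}2-\frac{|\Pi_gx-\rho w_g|^2}{2(1-\rho^2)}\right)=\sum_d\rho^d\phi_{g,d}(x).
\end{equation}
By \eqref{eq:mehler}, the series converges in $L^2(\gamma_n)$ uniformly in $g$.

\paragraph*{Upper bound.}
We have $\Psi(\rho)=\sum_d\rho^d(\psi,\phi_d)$. The $\phi_d$ are mutually orthogonal and $\|\psi\|\le1$, so $|\Psi^{(k)}|\le k!\,\mathcal S$ on $[0,1)$.

The argument of $\psi$ is within $\sqrt{2(1-\rho)}\,(|X|+|X'|)$ of the point $X\in\mathcal U$, while the support of $\psi$ is at a positive distance from $\mathcal U$. All moments of $X$ and $X'$ are finite, so $\Psi(\rho)$ vanishes faster than any power of $1-\rho$. Its Taylor polynomial of degree $k-1$ at $\rho=1$ is therefore zero, and $\Psi(\rho)\le(1-\rho)^k\mathcal S$. At $\rho=1-\beta^2/32$, Eq.~\eqref{eq:sobolev} gives
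\begin{equation}\label{eq:up}
\Psi(\rho)\le\sqrt2\;4^{-k}(8/\beta^2)^{m/4}\le\sqrt2\;4^{-k}e^{2m/\beta^2}.
\end{equation}

\paragraph*{Lower bound.}
For each $g$, the set $\{|\Pi_gx|\le2\sqrt m\}$ has Gaussian measure at least $1-e^{-m/2}$. On this set, at the same value of $\rho$, the density \eqref{eq:density} is at least $\exp[-9m/(2(1-\rho))]=e^{-144m/\beta^2}$. Thus
\begin{equation}\label{eq:down}
\Psi(\rho)\ge e^{-144m/\beta^2}\Big(\int\psi\,d\gamma_n-e^{-m/2}\Big).
\end{equation}
Combining \eqref{eq:up} and \eqref{eq:down} with $146m/\beta^2\le0.73k$, we obtain
\[
\int\psi\,d\gamma_n\le e^{-m/2}+\sqrt2\,e^{-0.65k}\le3e^{-m/2}.
\]
This proves Theorem~\ref{thm:cover}.\hfill$\square$

\section{Stabilization of random Jacobians}\label{sec:jac}

Until the end of Sec.~\ref{sec:finish}, we assume the hypotheses of Theorem~\ref{thm:main}, take $N$ large, and put
\[
n=N-1,\qquad m=\lceil\mu N\rceil,\qquad \eta=\Delta/(2\Theta).
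\]

\subsection{The fast neuron as a rank-one feedback}

Label one neuron $0$ and the others $1,\dots,n$. We will choose neuron $0$ at the end. Split the weights into the independent pieces
\[
W_{00},\qquad r=(W_{0j})_{j\ge1},\qquad b=N^{-1/2}(W_{j0})_{j\ge1},\qquad G=N^{-1/2}(W_{ij})_{i,j\ge1}.
\]
The row $r$ has law $\gamma_n$. Let $\hat G=[G,b]$, a matrix of size $n\times(n+1)$.

Fix a set $S\subset\{1,\dots,n\}$ of $\lceil\theta N\rceil$ neurons and give them the timescale $\tau_*$. Give the other neurons in $\{1,\dots,n\}$ any deterministic parameters in $[1,\Theta]\times[1/N,g_+]$ whose empirical law tends to $P_1$. From now on, $g$ denotes the vector of $n$ gains. Only its coordinates in $S$ vary, and $\nu$ is the uniform measure on $\mathcal I^S$ for these coordinates. Let $\mathcal A$ be the compact set of $g$ for which the empirical law of $(\tau_j,g_j)$ is within $\eps_N$ of $P$. If $\eps_N\to0$ slowly enough, then $\nu(\mathcal A)\to1$ by the law of large numbers.

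With $T=\diag(\tau_1,\dots,\tau_n)$ and $D=\diag(g_1,\dots,g_n)$, define
\[
Y=T^{-1}(-I+DG),\qquad v=T^{-1}Db,\qquad p(z)=\det(z-Y),\qquad q(z)=\prod_{j=1}^n(z+1/\tau_j).
\]
The block of $J$ belonging to neurons $1,\dots,n$ is $D^{-1}YD$. If $W_{00}>0$, then for any $\Lambda>0$ we may set
\begin{equation}\label{eq:hub}
\tau_0=\frac1{N+\Lambda W_{00}},\qquad h_0=\Lambda\tau_0\le\frac1{W_{00}} .
\end{equation}
This gives $J_{00}=-N$. Taking a Schur complement, we find
\begin{equation}\label{eq:chi}
\det(z-J)=\chi_{\Lambda r}(z),\qquad\text{where}\qquad \chi_u(z)=(z+N)\,p(z)-u^{\mathsf T}\adj(z-Y)\,v .
\end{equation}
Note that $\chi_{\Lambda r}$ does not depend on $W_{00}$.

Suppose that $v$ is cyclic for $Y$, meaning that $v,Yv,\dots,Y^{n-1}v$ are linearly independent. Then $u\mapsto u^{\mathsf T}\adj(z-Y)v$ is injective, so it is a bijection onto the polynomials of degree less than $n$, over either $\R$ or $\C$. Put $\zeta=N-\Tr(T^{-1}DG)$. The two leading coefficients of $(z+N)p$ and $(z+\zeta)q$ agree. There is therefore a unique real vector $w$ such that
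\begin{equation}\label{eq:w}
\chi_w(z)=(z+\zeta)\,q(z),
\end{equation}
and $w$ depends continuously on $g$ wherever $v$ is cyclic. The row $w$ would cancel all recurrent effects on the spectrum. Appendix~\ref{app:pole} shows that it has polynomial size.

\begin{lemma}\label{lem:pole}
There is a constant $C_1$ such that, for each $g$, with probability $1-o(1)$ uniformly in $g$, the vector $v$ is cyclic, $\zeta\ge2$, and $|w|\le N^{C_1}$.
\end{lemma}

We fix $\Lambda=N^{C_1}$.

\subsection{Stability from $m$ linear conditions}

Stability does not require $\Lambda r=w$. It is enough that the two vectors have the same projection on the Krylov space
\begin{equation}\label{eq:krylov}
V_g=\operatorname{span}\{v,Yv,\dots,Y^{m-1}v\}.
\end{equation}
To see this, introduce $A(z)=(I+zT)^{-1}D$ and
\begin{equation}\label{eq:f}
f(z)=\frac{p(z)}{q(z)}=\det(I-AG),\qquad \Phi(z)=\frac{\adj(z-Y)\,v}{q(z)}=\adj(I-AG)\,Ab .
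\end{equation}
Let $\mathcal D$ be the open disk with center $z_c=-1-\eta$ and radius $1-\eta$. Its real diameter is $(-2,-\Delta/\Theta)$. For every $\tau\in[1,\Theta]$ it contains the disk $\{|1+z\tau|<1-\Delta\}$, whose real diameter is $(-(2-\Delta)/\tau,-\Delta/\tau)$. Outside $\mathcal D$, the function $\Phi$ is thus analytic, and $|A_{jj}|\le g_j/(1-\Delta)$.

For $z\notin\mathcal D$ and $g\in\mathcal A$, the moment formulas \eqref{eq:second} and \eqref{eq:adjmoment} of Appendix~\ref{app:det} give, uniformly,
\[
\E|\Phi(z)|^2\le N^2\int_0^\infty e^{-Nt}\prod_j\Big(1+\frac{t\,g_j^2}{(1-\Delta)^2}\Big)dt\le e^{2N\Sigma_\Delta+o(N)} .
\]
For the last step, choose $t_0$ with $\log(1+4tg_+^2)\le t/2$ for $t\ge t_0$. The range $t\ge t_0$ contributes at most $2N$. For $t\le t_0$, the empirical averages of the logarithms converge uniformly to those in \eqref{eq:Sigma}.

By \eqref{eq:cond}, we can fix $\Sigma'$ with $\Sigma_\Delta<\Sigma'<\eta\mu$. Let $\|\Phi\|_{\partial\mathcal D}$ be the root mean square of $|\Phi|$ on the boundary circle. By Markov's inequality, for each $g\in\mathcal A$, with probability $1-o(1)$ uniformly in $g$,
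\begin{equation}\label{eq:hardy}
\|\Phi\|_{\partial\mathcal D}\le e^{N\Sigma'} .
\end{equation}

\begin{lemma}\label{lem:match}
Suppose that \eqref{eq:hardy} and the conclusions of Lemma~\ref{lem:pole} hold. If $u-w\perp V_g$ and $|u-w|\le N^{C_1+1}$, then for large $N$ the polynomial $\chi_u$ has no zero with $\Re z\ge-\eta$.
\end{lemma}

\begin{proof}
Let $\mathcal E(z)=(u-w)^{\mathsf T}\Phi(z)$. Near infinity,
\[
\mathcal E(z)=f(z)\sum_{l\ge0}z^{-l-1}(u-w)^{\mathsf T}Y^lv=O(z^{-m-1}).
\]
Outside $\mathcal D$ it therefore has an expansion $\sum_{l>m}a_l[(1-\eta)/(z-z_c)]^l$ with $|a_l|\le|u-w|\,\|\Phi\|_{\partial\mathcal D}$. If $\Re z\ge-\eta$, then $|z-z_c|\ge1$, and so
\[
|\mathcal E(z)|\le\eta^{-1}N^{C_1+1}e^{N\Sigma'-\eta m}<1.
\]
By \eqref{eq:chi} and \eqref{eq:w}, $\chi_u=q\,(z+\zeta-\mathcal E)$. In this half-plane $q\ne0$ and $|z+\zeta|\ge1$.
\end{proof}

\subsection{Transversality of the Krylov spaces}

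Draw $g$ and $g'$ independently from $\nu$, independently of $\hat G$, and mark the objects built from $g'$ with a prime. Embed $\R^n$ in $\R^{n+1}$ and let $e_0$ be the additional basis vector, so that $\hat Ge_0=b$. Put $\hat V_g=V_g\oplus\R e_0$.

\paragraph*{Step 1: Reveal the weights along the two spaces.}
Apply the Gram--Schmidt procedure to
\[
e_0,\quad v,\ Yv,\dots,Y^{m-1}v,\quad v',\ Y'v',\dots,Y'^{\,m-1}v'.
\]
Whenever a vector depends linearly on its predecessors, replace it by the first standard basis vector that does not. This gives orthonormal vectors $o_1,\dots,o_{2m+1}$. Each $o_l$ is determined by $g$, $g'$ and $\hat Go_1,\dots,\hat Go_{l-1}$.

We now use the standard conditioning argument for Gaussian matrices (see, for example, \cite{Bolthausen}). Conditionally on these data, the restriction of $\hat G$ to the orthogonal complement of $o_1,\dots,o_{l-1}$ still has independent $\mathcal N(0,1/N)$ entries. By induction,
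\[
\Gamma=[\hat Go_1,\dots,\hat Go_{2m+1}]
\]
has independent $\mathcal N(0,1/N)$ entries and is independent of $(g,g')$.

The span of $o_1,\dots,o_{m+1}$ contains $\hat V_g$. Let $\Gamma_1$ consist of the corresponding $m+1$ columns of $\Gamma$. The Chevet--Gordon inequality \cite{Gordon} states that, for fixed $D$,
\[
\E\|D\Gamma_1\|\le\big(\|D\|_F+\|D\|\sqrt{m+1}\big)/\sqrt N .
\]
The fluctuations of this norm are $O(g_+/\sqrt N)$ by Gaussian concentration. Consequently, w.h.p.\ over $(\hat G,g)$,
\begin{equation}\label{eq:B}
|D\hat G\hat x|\le B|\hat x|\quad\text{for all }\hat x\in\hat V_g,\qquad B=1+\sqrt\kappa+g_+\sqrt\mu .
\end{equation}

\paragraph*{Step 2: Reduce the angle to a singular value.}
Any $\xi\in V_g$ is a polynomial in $Y$ of degree less than $m$, applied to $v$. Dividing this polynomial by $z+1/\tau_*$, we find $x\in V_g$ and $x_0\in\R$ such that, with $\hat x=x+x_0e_0$,
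\begin{equation}\label{eq:division}
\xi=(Y+\tau_*^{-1})x+x_0v=(\tau_*^{-1}-T^{-1})x+T^{-1}D\hat G\hat x .
\end{equation}
The first term on the right vanishes on $S$. This is the only place where the common timescale of $S$ is used.

Let $\alpha$ be the coordinates of $\hat x$ in the basis $(o_l)$. Then $\xi_S=\tau_*^{-1}(D\Gamma\alpha)_S$. If $|\xi|=1$ and \eqref{eq:B} holds, Eq.~\eqref{eq:division} also gives $|\alpha|\ge1/(1+B)\ge1/(2B)$. Likewise, every $\xi'\in V_{g'}$ satisfies $\xi_S'=\tau_*^{-1}(D'\Gamma\alpha')_S$ for some $\alpha'$.

Let $\Xi$ consist of the rows of $[D\Gamma,D'\Gamma]$ indexed by $S$, and let $s=s(\hat G,g,g')=\min_{|y|=1}|\Xi y|$. Since $(\xi-\xi')_S=\tau_*^{-1}\Xi(\alpha,-\alpha')$, we conclude that
\begin{equation}\label{eq:angle}
\delta(g,g')\ge\frac{s}{2\Theta B}\qquad\text{whenever \eqref{eq:B} holds for }g.
\end{equation}

\paragraph*{Step 3: Bound negative moments of the singular value.}
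The constants in this step depend only on $\theta$. By Step~1, the rows of $\Xi$ are independent. For a fixed unit vector $(\alpha,\alpha')$, the $j$th entry of $\sqrt N\,\Xi(\alpha,\alpha')$ has the law of $|g_j\alpha+g_j'\alpha'|Z$, where $Z$ is an independent standard Gaussian. One of $\alpha,\alpha'$ has length at least $1/\sqrt2$. Projecting on it and using $|\mathcal I|\ge\theta$ gives
\[
\Prob\big(|g_j\alpha+g_j'\alpha'|\le\sqrt t\,\big)\le2\sqrt{2t}/\theta .
\]
Since also $\Prob(|Z|\le\sqrt t)\le\sqrt t$, the entry has modulus at most $t$ with probability at most $4\sqrt t/\theta$.

If $|\Xi(\alpha,\alpha')|\le2t$, then at least half of the entries of $\sqrt N\,\Xi(\alpha,\alpha')$ have modulus at most $3t/\sqrt\theta$. A union bound over subsets of $S$ yields
\[
\Prob\big(|\Xi(\alpha,\alpha')|\le2t\big)\le(Ct)^{|S|/4}.
\]
The event $\|\hat G\|\le3$ holds w.h.p.\ and implies $\|\Xi\|\le6/\theta$. For $t\le1$, the unit sphere of $\R^{4m+2}$ has a $(\theta t/6)$-net with at most $(C/t)^{4m+2}$ points. If $c_0$ is small enough, then $4m+2\le|S|/8$. There is thus $C_2=C_2(\theta)\ge1$ such that
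\[
\Prob\big(s\le t,\ \|\hat G\|\le3\big)\le(C_2t)^{|S|/8}\qquad\text{for all }t>0.
\]
Put $k=\lfloor|S|/80\rfloor$. Integrating this tail gives $\E[s^{-5k};\|\hat G\|\le3]\le2C_2^{5k}$. By Markov's inequality, w.h.p.\ over $\hat G$,
\begin{equation}\label{eq:smoment}
\iint s^{-5k}\,d\nu(g)\,d\nu(g')\le(2C_2)^{5k}.
\end{equation}

\subsection{Completing the construction}\label{sec:finish}

Given $\hat G$, call $g$ \emph{good} if it belongs to $\mathcal A$ and satisfies \eqref{eq:hardy}, \eqref{eq:B} and the conclusions of Lemma~\ref{lem:pole}. A random pair $(\hat G,g)$ has these properties w.h.p. So, w.h.p.\ over $\hat G$, the good set has $\nu$-measure at least $3/4$ and \eqref{eq:smoment} holds. Fix such a $\hat G$ and a compact set $\mathcal K$ of good gains with $\nu(\mathcal K)\ge1/2$. We have not yet looked at $r$.

On $\mathcal K$ the vector $v$ is cyclic. Hence $V_g$ has dimension $m$ and varies continuously, and so does $w_g=\Pi_gw/\Lambda$, which has length at most one. Condition $\nu$ on $\mathcal K$. This multiplies double integrals by at most $4\le2^{5k}$. By \eqref{eq:angle} and \eqref{eq:smoment}, the first hypothesis in \eqref{eq:energy} holds with
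\[
\beta=(8C_2\Theta B)^{-1}.
\]
We also have $k\ge\theta N/81$ and, by \eqref{eq:cond}, $\mu B^2\le3c_0$. The second hypothesis therefore holds once $c_0$ is small enough in terms of $\theta$ and $\Theta$.

Theorem~\ref{thm:cover} now shows that, w.h.p.\ over $r$, there is $g\in\mathcal K$ with $\Lambda r-w\perp V_g$. Also $|r|\le N-1$ w.h.p., so Lemma~\ref{lem:match} applies to $u=\Lambda r$. We have proved that the event
\[
E_0=\{\text{for some }g\in\mathcal A,\text{ all zeros of }\chi_{\Lambda r}\text{ have }\Re z\le-\eta\}
\]
has probability $1-o(1)$. This event is a closed set of weights, and it does not involve $W_{00}$.

It remains to choose the fast neuron. Define $E_i$ in the same way with neuron $i$ in that role, keeping the others in their original order. Call $i$ a \emph{candidate} if $W_{ii}\ge\sqrt{\log N}$, an event of probability $\pi_N=N^{-1/2+o(1)}$. With high probability there are at least $N\pi_N/2$ candidates. Since $E_i$ is independent of $W_{ii}$, the expected number of candidates for which $E_i$ fails is $o(N\pi_N)$. Thus, w.h.p., $E_i$ holds for some candidate, and all $W_{ii}\le N$.

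Give this candidate the parameters \eqref{eq:hub}, and give the others the gains supplied by $E_i$. Then $h_0\le(\log N)^{-1/2}$ and $N^{-C_1-2}\le\tau_0\le1$. Stability with margin $\eta$ follows from \eqref{eq:chi}, and the prescribed statistics from $g\in\mathcal A$. This proves Theorem~\ref{thm:main}.\hfill$\square$

\subsection{Two families of supercritical profiles}

We now check \eqref{eq:cond} in the two cases of Corollary~\ref{cor:examples}.

\paragraph*{Any tunable profile, slightly above threshold.}
Multiplying the gains by $\lambda\in[1,2]$ gives a $(\theta/2)$-tunable profile. Fix $\mu>0$ with $\mu(5+4\mu g_+^2)\le c_0(\theta/2,\Theta)$, so that the second condition holds for all such $\lambda$. If $\lambda\le1+\Delta$, then $y=\lambda^2/(1-\Delta)^2$ lies in $[1,1+16\Delta]$. Jensen's inequality gives
\[
\Sigma_\Delta\le\tfrac12\sup_{t\ge0}\{\log(1+yt)-t\}=\tfrac12\big(\log y-1+y^{-1}\big)\le\tfrac14(y-1)^2\le64\Delta^2 .
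\]
This is less than $\mu\Delta/(2\Theta)$ for small $\Delta$. Part (a) follows with $\eps=\Delta$.

\paragraph*{A small group of high gains, arbitrarily far above threshold.}
For $0<\alpha\le1/2$, take
\[
p_g=(1-\alpha)\Unif[\tfrac14,\tfrac12]+\alpha\,\delta_{g_+},\qquad g_+=\sqrt{K/\alpha}.
\]
Then $K\le\kappa\le K+1$, and $p_\tau\otimes p_g$ is $\theta$-tunable with $\theta$ depending only on $p_\tau$. For $\Delta=1/4$ we have $(1-\Delta)^{-2}\le2$, so
\[
2\Sigma_\Delta\le\sup_{t\ge0}\big\{\alpha\log(1+2Kt/\alpha)-t/2\big\}\le\alpha\log(1+4K).
\]
The last step uses $1+2Kt/\alpha\le(1+4K)(1+t/(2\alpha))$. Thus $\mu=8\Theta\alpha\log(1+4K)$ satisfies the first condition. With this choice,
\[
\mu(1+\kappa+\mu g_+^2)\le C\Theta^2\alpha K(\log K)^2 .
\]
The second condition holds for $\alpha=c/[K(\log K)^2]$ with $c=c(p_\tau,\Theta)$ small. Then $g_+=c^{-1/2}K\log K$, which proves part (b).\hfill$\square$

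\subsection{Lower bound on the range of timescales}

We turn to Theorem~\ref{thm:lower}. Here $G=W/\sqrt N$, $T$ and $D$ include all $N$ neurons, and
\[
f(z)=\frac{\det(z-J)}{\prod_j(z+1/\tau_j)}=\det(I-A(z)G),\qquad A(z)=(I+zT)^{-1}D.
\]
The value $f(0)$ does not depend on the timescales. Above threshold it is exponentially large, as is familiar from counts of equilibria \cite{WainribTouboul}. We show that stability would force it to be much smaller. The argument is in the spirit of the sensitivity constraints of feedback theory \cite{FreudenbergLooze}.

\paragraph*{Step 1: Zero frequency.}
By \eqref{eq:second} and $\log(1+y)\ge y-y^2/2$,
\[
\E|f(0)|^2\ge N\int_0^\infty e^{N[(\kappa-1)t-g_+^4t^2/2]}\,dt\ge e^{4s_0N}
\]
for some $s_0=s_0(\kappa,g_+)>0$ and large $N$. Lemma~\ref{lem:negative} and Markov's inequality give $|f(0)|\ge e^{s_0N}$ w.h.p. We also have $\|G\|\le3$ and $\max_j|G_{jj}|\le1/(4g_+)$ w.h.p.

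\paragraph*{Step 2: High frequency, uniformly in the timescales.}
Fix a complex diagonal matrix $A$ with $\|A\|\le1/6$. On the convex set $\{\|G\|\le3\}$, the function $\log|\det(I-AG)|$ is $1$-Lipschitz in $W$ for the Frobenius norm, because $\|(I-AG)^{-1}A\|\le1/3$. Extend it to a $1$-Lipschitz function of all $W$. By \eqref{eq:second}, $\E|\det(I-AG)|^2\le36/35$, so the extension has median at most $1$ for large $N$. By Gaussian concentration, it exceeds $N^{2/3}/2$ with probability at most $e^{-cN^{4/3}}$.

When $\|G\|\le3$, the logarithm is also $6N$-Lipschitz in $A$ for the operator norm. A union bound over a $(1/N)$-net, which has $e^{O(N\log N)}$ points, shows that w.h.p.\ $\log|\det(I-AG)|\le N^{2/3}$ for all such $A$. Applying the Borel--Carath\'eodory inequality to $t\mapsto\log\det(I-tAG)$ on $|t|\le2$ gives
\begin{equation}\label{eq:uniform}
|\log\det(I-AG)|\le2N^{2/3}\qquad\text{for all diagonal }A\text{ with }\|A\|\le1/12 .
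\end{equation}

The rest of the proof is deterministic. Take any admissible timescales, and give the label $0$ to the neuron that is allowed to be fast. Let $A'$ be $A(z)$ with the entry of that neuron replaced by zero. Put $R=\max(12g_+,72g_+^2)$. If $\Re z\ge0$ and $|z|\ge R$, then $\|A'\|\le g_+/R$ and $|A_{00}|\le g_+$. Moreover,
\[
f(z)=\det(I-A'G)\,\Big(1-A_{00}\big[G(I-A'G)^{-1}\big]_{00}\Big).
\]
The matrix element has modulus at most $|G_{00}|+18\|A'\|\le1/(2g_+)$. By \eqref{eq:uniform}, $f$ has an analytic logarithm in this region that is real on the real axis and has modulus at most $3N^{2/3}$.

\paragraph*{Step 3: Analytic continuation.}
Suppose that $J$ has no eigenvalue with positive real part. Then $\ell=N^{-1}\log f$ continues analytically to $\Re z>0$. There it satisfies $\Re\ell\le M:=\log(1+3g_+)$. The function $\varphi=\ell/(2M-\ell)$ therefore has $|\varphi|\le1$, and $|\varphi|\le N^{-1/4}$ on the semicircle $|z|=R$ for large $N$.

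Seen from a point $x\in(0,R)$ of the half-disk, the semicircle has harmonic measure $(4/\pi)\arctan(x/R)\ge x/R$. The maximum principle for $\log|\varphi|$ gives
\[
|\varphi(x)|\le N^{-x/(4R)}.
\]
On the other hand, every eigenvalue is at least as far from $x$ as from $0$. Thus $|f(0)|\le f(x)\prod_j(1+x\tau_j)$, and $\ell(x)\ge s_0-cx\log N$, with $c$ as in the theorem. At $x=s_0/(2c\log N)$ the two estimates become
\[
\frac{s_0}{4M}\le\varphi(x)\le e^{-s_0/(8cR)} .
\]
This is impossible if $c$ is small enough in terms of $\kappa$ and $g_+$, which proves Theorem~\ref{thm:lower}.\hfill$\square$

\section{Discussion and outlook}\label{sec:outlook}

The edge condition of \cite{CEH} concerns independent parameters, and our results do not contradict it. They limit how far it can be extended. For dense centered Gaussian weights, the implication from $\kappa>1$ to instability survives any training of bounded timescales. Once gains may depend on the weights and one fast neuron is allowed, no finite threshold for $\kappa$ guarantees instability. The limiting distributions of timescales and gains then fail to determine even the sign of the rightmost edge.

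Our construction proves existence. It gives no efficient way to find the gains, and we do not claim that training finds them. We expect the stable networks to be extremely sensitive to their parameters, since the proof relies on an exponentially accurate cancellation. The constant $c_0$ is very small, and the theorem says nothing about networks of a few hundred neurons.

Several questions remain. The fast neuron supplies the polynomial amplification required by Lemma~\ref{lem:pole}, and we do not know whether it can be removed. We also do not know whether the atom in the timescale distribution is needed, or whether the bounds $K\log K$ and $\log N$ in Corollary~\ref{cor:examples} and Theorem~\ref{thm:lower} are sharp. The sparse, sign-constrained ensemble of \cite{CEH} would need a new idea, because a sparse row has too few random entries for the covering argument.

Finally, Theorem~\ref{thm:cover} applies to any family of equations that is affine in one Gaussian vector and satisfies its hypotheses, however nonlinear the equations are in the unknowns. It may be useful in other real inverse eigenvalue problems.

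\appendix

\section{Moments of Gaussian determinants}\label{app:det}

\subsection{Second moments}

Let $G$ be an $n\times n$ matrix with independent $\mathcal N(0,1/N)$ entries, where $n\le N$. Let $A=\diag(a_j)$ be complex, and put $f=\det(I-AG)$. Expand $f$ in principal minors of $G$. Distinct minors are orthogonal, and a minor of order $l$ has second moment $l!/N^l$. Hence
\begin{equation}\label{eq:second}
\E|f|^2=\sum_{F\subset\{1,\dots,n\}}\frac{|F|!}{N^{|F|}}\prod_{j\in F}|a_j|^2=N\int_0^\infty e^{-Nt}\prod_j(1+t|a_j|^2)\,dt\ \ge1 .
\end{equation}
Next, $\partial f/\partial G_{ij}=-[\adj(I-AG)A]_{ji}$, and $f$ is a multilinear polynomial of degree at most $n$ in the entries of $G$. For an independent vector $b$ with independent $\mathcal N(0,1/N)$ entries, orthogonality of the monomials gives
\begin{equation}\label{eq:adjmoment}
\E|\adj(I-AG)Ab|^2=\frac1N\sum_{i,j}\E\left|\frac{\partial f}{\partial G_{ij}}\right|^2\le n\,\E|f|^2 .
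\end{equation}

\subsection{A negative moment}

Han and Song \cite{HanSong} show, for general entries and variance profiles, that the logarithm of a shifted determinant is within $o(n)$ of the value suggested by its second moment. We need an error of order $\log n$, but only for Gaussian entries.

\begin{lemma}\label{lem:negative}
Let $X$ have rows $x_j=y_j+\xi_j$, $1\le j\le n$, where $y_j\in\C^n$ are deterministic and $\xi_j$ are independent standard real Gaussian vectors. For an absolute constant $C$,
\[
\E|\det X|^{-1/4}\le(en)^C\,\big(\E|\det X|^2\big)^{-1/8}.
\]
By rescaling rows, the same bound holds for $f=\det(I-AG)$ when all $a_j\neq0$.
\end{lemma}

\begin{proof}
We reveal the rows one at a time, choosing the order as we go. Let $U$ be the set of unrevealed rows, and let $Z$ be the conditional expectation of $|\det X|^2$. Write $\Gram$ for the Hermitian Gram determinant. Expanding in the unrevealed Gaussian vectors gives
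\begin{equation}\label{eq:Z}
Z=\sum_{F\subset U}|F|!\,\Gram\big(x_{U^c},\,y_{U\setminus F}\big).
\end{equation}
Indeed, the terms of the determinant that use different sets $F$ of Gaussian rows are orthogonal. The factorial arises because the mean squared distance of $\xi_j$ from a complex subspace is the codimension of that subspace. Initially $Z\ge n!>0$.

Let $\pi_FZ$ be the term indexed by $F$ in \eqref{eq:Z}, and put $\eps_j=\sum_{F\ni j}\pi_F/|F|$. Since $\sum_{j\in U}\eps_j\le1$, we can choose $j\in U$ with $\eps_j\le1/|U|$. Reveal this row, and let $Z'$ be the new conditional expectation. By \eqref{eq:Z},
\[
Z'=\sum_{F\ni j}(|F|-1)!\,\Gram\big(x_{U^c},y_{U\setminus F}\big)\,\dist\big(x_j,\operatorname{span}(x_{U^c},y_{U\setminus F})\big)^2 .
\]
This is a nonnegative Hermitian form in $x_j$ with operator norm at most $\eps_jZ$.

Conditionally on the earlier rows, $\varrho=\sqrt{Z'/Z}$ is thus a $\sqrt{\eps_j}$-Lipschitz function of $\xi_j$ with $\E\varrho^2=1$. The Gaussian Poincar\'e and concentration inequalities give
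\[
0\le1-\E\varrho\le\eps_j,\qquad \E(1-\varrho)^4\le C\eps_j^2.
\]
The Carbery--Wright inequality \cite{CarberyWright} states that a real polynomial $Q$ of degree at most two in Gaussian variables satisfies $\Prob(|Q|\le t\,\E|Q|)\le C\sqrt t$. Applied to $Q=\varrho^2$, it gives $\E\varrho^{-1/2}\le C$. In particular, $Z'>0$ almost surely.

For all $\varrho>0$,
\[
\varrho^{-1/4}\le1+\tfrac14(1-\varrho)+C(1-\varrho)^2\big(1+\varrho^{-1/4}\big).
\]
The Cauchy--Schwarz inequality then gives $\E\varrho^{-1/4}\le1+C\eps_j\le1+C/|U|$. The product of the $n$ successive ratios $\varrho$ is $|\det X|/(\E|\det X|^2)^{1/2}$. Multiplying the conditional bounds gives $\prod_{l=1}^n(1+C/l)\le(en)^C$.
\end{proof}

\section{Pole placement with a row of polynomial size}\label{app:pole}

We prove Lemma~\ref{lem:pole}. All estimates are uniform over $\tau_j\in[1,\Theta]$ and $g_j\in[1/N,g_+]$. With high probability $\|Y\|\le1+3g_+$. The trace of $T^{-1}DG$ is a centered Gaussian of variance at most $g_+^2$, so $2\le\zeta\le2N$ w.h.p.

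\paragraph*{Step 1: Separate the eigenvalues.}
We use Theorem~1.6 of Banks, Garza-Vargas, Kulkarni and Srivastava \cite{BGKS}, with their parameter $\gamma=1$. Let $n\ge16$, let $M_0$ be a deterministic real matrix, and let $M$ have independent real entries with densities at most $L\sqrt n$, where $L>1$. For any $R>1$, the probability that $M_0+M$ has two eigenvalues within distance $t$ is at most
\[
CR^2\big((\E\|M\|^8)^{1/8}+\|M_0\|+R\big)L^{5/2}n^4t^{1/3}+\Prob(\|M_0+M\|\ge R).
\]
Take $M_0=-T^{-1}$, $M=T^{-1}DG$, $L=\Theta N$ and $R=2+3g_+$. It follows that, w.h.p., the eigenvalues $\lambda_i$ of $Y$ are at mutual distances at least $d=N^{-C}$.

\paragraph*{Step 2: Bound the residues of $q/p$.}
By Lemma~\ref{lem:negative} and \eqref{eq:second}, $\E|q(z)/p(z)|^{1/4}\le N^C$ whenever $q(z)\ne0$. Fubini's theorem and Markov's inequality give, w.h.p.,
\[
\int_{|z|\le R}|q/p|^{1/4}\,d^2z\le N^C .
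\]
The function $(z-\lambda_i)q(z)/p(z)$ is analytic in the disk $|z-\lambda_i|<d\le1$, so the fourth root of its modulus is subharmonic there. The mean value inequality gives, for all $i$,
\[
\left|\frac{q(\lambda_i)}{p'(\lambda_i)}\right|^{1/4}\le\frac1{\pi d^2}\int_{|z|\le R}|q/p|^{1/4}\,d^2z\le N^C .
\]

\paragraph*{Step 3: Solve for the row.}
Let $l_i$ be unit vectors with $l_i^{\mathsf T}Y=\lambda_il_i^{\mathsf T}$. They are independent of $b$. Conditionally on $G$, either the real or the imaginary part of $l_i^{\mathsf T}v$ is a Gaussian with standard deviation at least $(2\Theta N^{3/2})^{-1}$. A union bound gives $|l_i^{\mathsf T}v|\ge N^{-3}$ for all $i$, w.h.p. As the spectrum is simple, $v$ is cyclic.

The solution of \eqref{eq:w} is given by the classical modal formula \cite{MayneMurdoch},
\[
w=-\sum_{i=1}^n\frac{(\lambda_i+\zeta)\,q(\lambda_i)}{p'(\lambda_i)}\,\frac{l_i}{l_i^{\mathsf T}v}.
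\]
To verify it, note that $l_j^{\mathsf T}\adj(\lambda_i-Y)$ equals $p'(\lambda_i)\,l_i^{\mathsf T}$ if $j=i$, and zero otherwise. The polynomial $\chi_w-(z+\zeta)q$ therefore vanishes at all $n$ eigenvalues. Its degree is less than $n$, so it is zero. Each term of the sum has length at most $N^C$, which proves Lemma~\ref{lem:pole}.\hfill$\square$

\end{document}
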